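# A Linear Expected Time Algorithm for Optimum Placement of Netlists with Small Separators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some nodes of a netlist are fixed in the plane. The others are to be placed as points, overlaps allowed, so that the sum of the half-perimeters of the nets is minimum. Chatterjee, Wei, Mishchenko and Brayton solved this problem in linear time when the movable nodes form a tree. We extend their theorem to netlists with reconvergence at every scale. Suppose each movable node lies on a bounded number of nets, and we are given a balanced recursive bipartition in which $O(m^p)$ nets leave each cluster of $m$ nodes. For every fixed $p<4/9$ we find an exact optimum in linear expected time. If fanout is also bounded, a hereditary separator condition with the same exponent suffices, and no partition has to be supplied. These netlists can have treewidth $\Theta(n^p)$, where $n$ is the number of pins. The best earlier bound we know for them is $n\,\mathrm{polylog}\,n$. The algorithm is randomized, but its answer is always optimum. The threshold $4/9$ uses fast matrix multiplication; ordinary Gaussian elimination gives $1/3$.

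## 1. INTRODUCTION

Consider a netlist with $n$ pins. Its movable nodes, which we call *cells*, are to be given point locations in the plane. A net costs the half-perimeter of the bounding box of its cells and fixed pins, and we minimize the total cost. Signal directions play no role.

Chatterjee et al. [5] find the optimum in $O(n)$ time if the cells form a tree and no fixed node feeds two cells. On other netlists their algorithm is a heuristic. We replace both hypotheses by a condition in the style of Rent's rule [15].

The *core* of a netlist is what remains after its tree-like parts are removed (Section 2). The *net graph* has a vertex for each net, and two nets are adjacent if they share a cell. A net *leaves* a set of cells if it has cells both inside and outside the set. We write $\omega$ for the matrix multiplication exponent over the rationals; it is known that $\omega\le 9/4$ [19, 20].

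**Theorem 1.** *Fix $c\ge1$ and $0<p<1/\omega$; any $p<4/9$ qualifies. Suppose that in the netlist, or just in its core, every cell lies on at most $c$ nets and one of the following holds.*

1. *We are given a recursive bipartition of the cells down to single cells, in which each part has at most $3/4$ of the cells of its parent, and at most $cm^p$ nets leave each cluster of $m$ cells.*
2. *Every net has at most $c$ cells, and every $m$-vertex subgraph of the net graph has treewidth at most $cm^p$.*

*Then an optimum placement can be found in $O(n)$ expected time, with no probability of error.*

We work on a RAM with $O(\log n)$-bit words. Coordinates are real numbers, and are only compared, added and subtracted.

The instances of [5] have an empty core, and on them our algorithm is deterministic. At the other extreme, the treewidth may be a power of $n$. Take a cubic expander on $k$ vertices, replace its edges by paths of length $\ell=\lceil k^{(1-p)/p}\rceil$, and make this a net graph by putting one cell on each edge. An $m$-vertex subgraph has treewidth $O(1+m/\ell)=O(m^p)$, while the whole graph has treewidth $\Theta(n^p)$.

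Section 2 reduces a netlist to its core, and Section 3 places the core. Section 4 compares the result with earlier work, and Section 5 gives some consequences. Appendix A proves optimality, and Appendix B constructs the decomposition needed under condition 2.

## 2. THE TREE-LIKE PARTS

### 2.1 The Problem

The two axes are independent, so we work on a line. We may assume that there is a fixed pin, that every net has a cell, and that every cell has a net. Let $[L,R]$ contain all fixed pins. Clamping the cells to $[L,R]$ lengthens no net, so we keep them there.

Let $l_e$ and $r_e$ be the leftmost and rightmost fixed pins of net $e$. If it has none, put $l_e=R$ and $r_e=L$. Then

$$\mathrm{cost}(x)=\sum_e\Big[\max\big(r_e,\max_{v\in e}x_v\big)-\min\big(l_e,\min_{v\in e}x_v\big)\Big].$$

From now on $l_e$ and $r_e$ may be any values in $[L,R]$. The interval whose length is the summand for $e$ is the *extent* of $e$.

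### 2.2 The Peeling Step

A net is *private* if it has one cell, and *shared* otherwise. Suppose cell $v$ lies on at most one shared net. Let $\alpha\le\beta$ be the two middle values among the numbers $l_f,r_f$ of its private nets $f$. If there are none, take $[\alpha,\beta]=[L,R]$.

To *peel* $v$, delete it and its private nets. If it had a shared net $e$, set

$$r_e\leftarrow\max(r_e,\alpha),\qquad l_e\leftarrow\min(l_e,\beta).$$

Once the other cells are placed, we *restore* $v$ at any point of $[\alpha,\beta]$ that lies in the extent of $e$, or anywhere in $[\alpha,\beta]$ if there is no $e$. This is the median step of [5], stated for nets with any number of cells. Lemma 1 shows that it is exact.

The *core* is what remains when no cell can be peeled. Each net enters at most one median computation, and restoring a cell leaves the extent of its shared net unchanged. With linear-time selection, all peeling and restoring therefore takes $O(n)$ time. Under the hypotheses of [5], a leaf of the remaining tree can always be peeled, so the core is empty.

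## 3. THE CORE PLACEMENT PROBLEM

### 3.1 The Problem

A *decomposition* of the core is a rooted tree $T$ of maximum degree 3, with a *bag* $B_a$ of nets at each node $a$. The nodes whose bags contain net $e$ must form a nonempty subtree $T_e$, and adjacent nets must occur together in some bag. A decomposition of the whole netlist restricts to one of the core. We assume $T$ has size polynomial in $n$.

Let $\mathrm{top}(e)$ be the highest node of $T_e$, and let $N[e]$ consist of $e$ and its neighbors in the net graph. For $f\in N[e]$, let $a(e,f)$ be the deeper of $\mathrm{top}(e)$ and $\mathrm{top}(f)$. Its bag contains both nets.

We encode the core as a sparse matrix whose columns carry *keys* in $[L,R]$. There is a row for each net $e$, and a *link row* $z(e,ab)$ for each edge $ab$ of $T_e$. Node $a$ has a list $C_a$ of columns, which contains the following for each $e\in B_a$:

- a column with support $\{f\in N[e]:a(e,f)=a\}\cup\{z(e,ab):ab\text{ is an edge of }T_e\}$, whose key is $l_e$ if $a=\mathrm{top}(e)$ and $R$ otherwise;
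- if $a=\mathrm{top}(e)$, a further column with support $\{e\}$ and key $r_e$.

Let $I_a$ consist of $B_a$ and the link rows of the tree edges at $a$. The columns of $C_a$ are supported in $I_a$, and we have $|I_a|\le4|B_a|$ and $|C_a|\le2|B_a|$. Put

$$\kappa=\sum_e(l_e-L)+(\text{number of link rows})\,(R-L).$$

Let $h$ be the number of rows, and let $F$ be a prime field of polynomial size with $|F|\ge2h(h+1)$. Entries inside the supports will be random elements of $F$. All other entries are zero.

### 3.2 Core Placement Algorithm

As in [5], we make an upward pass and a downward pass. Our messages are *keyed lists*: lists of vectors sorted by nonincreasing key. For each threshold $t\in[L,R]$, a keyed list *represents* the span of its vectors with key greater than $t$. A list of length $s$ can thus describe an entire nested family of subspaces of $F^s$.

We use two subroutines on a keyed list of vectors in $F^I$.

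**Restrict(list, $D$)**, for $D\subseteq I$.

1. Take the vectors as columns, and compute the reduced row echelon form of the rows outside $D$. On those rows, this expresses each non-pivot column as a combination of earlier pivot columns.
2. Subtract the same combinations from the full non-pivot columns. They now vanish outside $D$.
3. Among these columns, return those that are independent of their predecessors, with their keys. There are at most $|D|$.

The keys of the pivot columns in step 1 are said to be *retired*.

**Read(list).** Append the unit vectors $\mathbf 1_i$, $i\in I$, with key $L$, and compute the reduced row echelon form. For each $i$, return the smallest key $u_i$ of a pivot column that occurs in the expression for $\mathbf 1_i$.

In Procedure 1, "+" merges keyed lists, and "cost" refers to the core.

**Procedure 1** PLACE

**Input:** A netlist and a decomposition $T$ of its core
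**Output:** An optimum placement

```
peel the netlist
if the core is not empty then
    repeat
        fill the supports with independent uniform elements of F

        for each node a, children before parents, do
            b ← parent(a);  D ← I_a ∩ I_b      (D ← ∅ at the root)
            msg[a→b] ← Restrict(C_a + messages from a's children, D)
        end for
        Λ ← sum of (w − L) over the keys w retired in this pass

        for each node a, parents before children, do
            for each child b of a do
                msg[a→b] ← Restrict(C_a + messages into a except
                                    the one from b, I_a ∩ I_b)
            end for
            (u_i : i ∈ I_a) ← Read(C_a + all messages into a)
        end for

        x_v ← min{u_e : e is a net on v}, for each core cell v
    until cost(x) + κ = Λ
end if
restore the peeled cells in reverse order
```

Theorem 3 in Appendix A shows that $\Lambda-\kappa$ is always a lower bound on the cost of the core, and that each round attains it with probability at least $1/2$.

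*Example* 1: Three cells are joined in a triangle by nets $e_1,e_2,e_3$, which also have fixed pins at $1$, $4$ and $9$. No cell can be peeled. Take $[L,R]=[1,9]$ and a single bag. For each of the keys $9,4,1$ there is one full column and one unit column. For generic entries the first three columns in key order are pivots, so $\Lambda=8+8+3=19$. Since $\kappa=11$, the lower bound is $8$. Read returns $u=(4,4,9)$, so all three cells go to $4$, at cost $3+0+5=8$.

### 3.3 Asymptotic Run-time

Let $d_v$ be the number of nets on cell $v$.

**Theorem 2.** *Fix $\theta>\omega$. Given any netlist and a decomposition of its core, Procedure 1 returns an optimum placement in expected time*

$$O\Big(n+\sum_{v\in\mathrm{core}}d_v^2+W\Big),\qquad W=\sum_a(1+|B_a|)^\theta .$$

PROOF. Optimality is Corollary 1. By Theorem 3, the expected number of rounds is at most two. Listing the pairs of nets on each core cell takes $O(\sum d_v^2)$ time, and the supports are then built within the stated bound.

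The reduced row echelon form of a matrix with at most $s$ rows and columns takes $O(s^\theta)$ field operations [12]. The work at node $a$ consists of sorting $O(|B_a|)$ keys and computing a constant number of echelon forms and products of order $O(|B_a|)$. A round therefore takes $O(n+W)$ operations.

Each field operation takes constant time, because we store elements as fractions and never compute an inverse. We take $|F|$ larger than the finitely many denominators in the matrix multiplication algorithm. A suitable prime is found in polylogarithmic expected time by sampling and a deterministic primality test. $\square$

We need one summation. Suppose a set of size $N$ is divided recursively into disjoint nonempty parts, each at most $3/4$ the size of its parent. The parts with sizes in $[(4/3)^i,(4/3)^{i+1})$ are disjoint, so there are at most $N(3/4)^i$ of them. Hence the sizes $m_a$ satisfy

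$$\sum_a m_a^\sigma=O(N)\qquad\text{for every fixed }\sigma<1. \tag{1}$$

PROOF OF THEOREM 1. Choose $\theta>\omega$ with $p\theta<1$. Since $d_v\le c$ in the core, it suffices to construct a decomposition with $W=O(n)$ in linear expected time.

Under condition 1, let $T$ be the bipartition tree. The bag of a leaf holds the nets on its cell. The bag of an internal node holds the nets that leave at least one of its two children. These bags can be computed bottom-up in time linear in their total size, by counting the cells of each net inside each cluster. The subtree $T_e$ is the smallest one connecting the cells of $e$, so we have a decomposition. A cluster of $m$ cells has a bag of size at most $2cm^p$, and (1) gives $W=O(n)$.

Under condition 2 the net graph has bounded degree, and Lemma 6 in Appendix B supplies the decomposition. $\square$

## 4. RELATED WORK

The closest work is [5], from which we take the problem, the peeling step and the two-pass plan. Trees with arbitrary edge weights were placed in $O(n\log n)$ time by Fischer and Paterson [10], and Kolmogorov, Pock and Rolínek [14] obtain $O(n\log\log n)$ for weighted paths. Those results are incomparable with ours, since we do not treat arbitrary weights.

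General rectilinear placement is the dual of a minimum cost flow problem [3], and it splits into one minimum cut problem per threshold [21]. Minimum cost flow with polynomially bounded integer data takes $n^{1+o(1)}$ time [6]. Dong et al. [8] obtain $n\,\mathrm{polylog}\,n$ on classes with quickly computable $O(\sqrt m)$ separators. Their class is larger than ours, and theirs is the best earlier bound we know for the netlists of Theorem 1. We remove every logarithmic factor, including the one incurred by sorting the pins.

For bounded degree and treewidth $k$, routine dynamic programming over the dual flows takes $2^{O(k)}n$ time. We claim nothing new for constant $k$. It is the polynomial dependence on bag size in Theorem 2 that allows linear time at treewidth $n^p$.

Our algebraic tools are classical. The link between rank and matching is due to Edmonds [9], and its randomized use to Lovász [17]. Cheriyan [7] extracts vertex covers from random matrices. The function $\Phi$ in Appendix A is the linear programming dual of a vertex-weighted bipartite matching problem. Elimination along separators is nested dissection [16]. It has been combined with vertex splitting, the idea behind our link rows, to compute ranks and unweighted matchings [1, 11, 18].

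One rank computation answers the cut problem at one threshold, whereas placement needs all thresholds. Treating them together calls for eliminating columns in key order, which generally conflicts with the separator order. A similar conflict arises in persistent homology [13], whose column reduction is the model for Restrict. Our contribution is to encode placement so that keyed lists on the separators resolve this conflict. All thresholds, and all cell positions, then cost only a constant factor more than one elimination.

## 5. APPLICATIONS

**Polynomial dependence on width.** Suppose we are given a decomposition with $O(n/k)$ bags of size $O(k)$, a standard normal form for a net graph of treewidth $k$. The nets on a cell form a clique, so $d_v=O(k)$. Theorem 2 with $\theta=2.26$ then gives expected time $O(k^{1.26}n)$.

**Small net weights.** A net of positive integer weight $w$ can be replaced by $w$ copies. If the whole netlist satisfies the hypotheses of Theorem 1 and the weights are bounded, the copied netlist satisfies them with a larger $c$.

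**Evaluating changes.** Placement-aware synthesis evaluates many small modifications [4, 5]. Suppose the whole netlist satisfies the hypotheses of Theorem 1 with condition 1, and the fixed pins stay in a known range $[L,R]$. Choose $\theta>\omega$ with $p\theta<1$, omit peeling, and store the upward pass.

Changing $l_e$ and $r_e$ alters only two keys, both at $\mathrm{top}(e)$. We update $\Lambda-\kappa$ by repeating the upward pass from that node to the root. Cluster sizes grow geometrically along this path, so the time is $O(n^{p\theta})$, which is sublinear. This value is not certified. However, if $|F|\ge nh(h+1)$ and the changes are chosen independently of the random entries, Lemmas 2, 4 and 5 show that each reported value is the optimum cost with probability at least $1-1/n$.

## 6. CONCLUSIONS

Exact placement in linear expected time extends from trees to netlists of bounded fanin with a given partition of Rent exponent below $1/\omega$. The result is theoretical, and we report no experiments. An implementation would use $\theta=3$, which covers $p<1/3$. Theorem 1 does not reach planar grids, where $p=1/2$, or the larger exponents measured for random logic [15]. We also leave open whether the randomization can be removed.

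## Appendix A: Proof of Optimality

We write $y^+=\max(y,0)$, and take a minimum over the empty set to be $R$. For a set $D$ of rows, $F^D$ is the space of vectors supported in $D$. Column $j$ has support $S_j$ and key $w_j$. For an assignment $u$ of values in $[L,R]$ to the rows, let

$$\Phi(u)=\sum_i(u_i-L)+\sum_j\Big(w_j-\min_{i\in S_j}u_i\Big)^+ .$$

**Lemma 1.** *Peeling a cell, placing the rest optimally, and restoring the cell gives an optimum placement.*

PROOF. A private net $f$ of $v$ costs $\frac12(|x_v-l_f|+|x_v-r_f|)$ plus a constant. The total private cost $\psi$ is therefore convex with integer slopes, and attains its minimum $\psi^*$ exactly on $[\alpha,\beta]$. Thus $\psi(x_v)\ge\psi^*+\mathrm{dist}(x_v,[\alpha,\beta])$. This settles the case with no shared net.

Otherwise fix the other cells, and let $[\lambda,\mu]$ be the extent of $e$ in the peeled netlist. Since $e$ has another cell, its original length is 1-Lipschitz in $x_v$. Moving $x_v$ to the nearest point of $[\alpha,\beta]$ therefore does not increase the total cost.

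For $x_v\in[\alpha,\beta]$ the original extent of $e$ contains $[\lambda,\mu]$, and it equals $[\lambda,\mu]$ if also $x_v\in[\lambda,\mu]$. The two intervals meet, because $\lambda\le\beta$ and $\alpha\le\mu$. So the best original cost is the peeled cost plus $\psi^*$, and restoring attains it. $\square$

From here on we consider only the core. Let OPT be its minimum cost.

**Lemma 2.** *We have $\min\Phi=\mathrm{OPT}+\kappa$. For every $u$, the placement $x_v=\min_{e\ni v}u_e$ satisfies $\mathrm{cost}(x)+\kappa\le\Phi(u)$.*

PROOF. First consider a system without link rows, in which net $e$ has one column with support $\{e\}$ and key $r_e$, and one with support $N[e]$ and key $l_e$. Its function $\Phi$ equals $G(u)+\sum_e(l_e-L)$, where

$$G(u)=\sum_e\Big[\max(r_e,u_e)-\min\big(l_e,\min_{f\in N[e]}u_f\big)\Big].$$

If $x_v=\min_{e\ni v}u_e$, then $\max_{v\in e}x_v\le u_e$ and $\min_{v\in e}x_v=\min_{f\in N[e]}u_f$. Hence $\mathrm{cost}(x)\le G(u)$.

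Conversely, given $x$, put $u_e=\max_{v\in e}x_v$. Each $f\in N[e]$ shares a cell with $e$, so $u_f\ge\min_{v\in e}x_v$. Hence $G(u)\le\mathrm{cost}(x)$. This proves the lemma for the system without link rows.

Now *split* a column with support $S'\cup S''$ and key $w$. That is, add a row $z$, and replace the column by one with support $S'\cup\{z\}$ and key $w$ and one with support $S''\cup\{z\}$ and key $R$. Let $s'$ and $s''$ be the minima of $u$ on $S'$ and $S''$. The new row and the two columns contribute

$$(R-L)+(u_z-s'')^++\big(w-\min(u_z,s')\big)^+ .$$

The last term is nonincreasing and 1-Lipschitz in $u_z$, so the minimum is attained at $u_z=s''$. It equals $R-L$ plus the contribution of the old column. A split therefore preserves both assertions, with the constant increased by $R-L$.

The system of Section 3.1 is obtained by splitting the column $N[e]$ once for each edge of $T_e$, from the leaves upward. $\square$

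Consider any matrix, over any field, that vanishes outside the prescribed supports. Let $V_t$ be the span of its columns with key greater than $t$. Define

$$\Lambda^*=\int_L^R\dim V_t\,dt,\qquad u_i^*=\min\{t\in[L,R]:\mathbf 1_i\notin V_t\}.$$

Thus $u_i^*>t$ exactly when $\mathbf 1_i\in V_t$. The matrix is *generic* if its entries inside the supports are independent indeterminates.

**Lemma 3.** *Always $\Lambda^*\le\min\Phi$. For the generic matrix, $\Phi(u^*)=\Lambda^*$.*

PROOF. For a set $Q$ of rows, let

$$g_t(Q)=|Q|+\#\{j:w_j>t,\ S_j\not\subseteq Q\}.$$

Integrating term by term gives $\Phi(u)=\int_L^R g_t(\{i:u_i>t\})\,dt$.

The space $V_t$ lies in the span of the vectors $\mathbf 1_i$, $i\in Q$, and the columns counted in $g_t(Q)$. Hence $\dim V_t\le g_t(Q)$, which proves the first claim. If equality holds, the two spaces coincide, so $Q$ is contained in $Q_t=\{i:\mathbf 1_i\in V_t\}$.

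By the theorems of König and Edmonds [9], the rank of a generic matrix is the least number of rows and columns that cover its nonzero entries. Take the columns with key greater than $t$. For each $i\in Q_t$, append $\mathbf 1_i$ multiplied by a new indeterminate. The rank is unchanged, so some $Q$ satisfies

$$g_t(Q)+|Q_t\setminus Q|=\dim V_t .$$

Since $g_t(Q)\ge\dim V_t$, we get $Q_t\subseteq Q$ and $g_t(Q)=\dim V_t$. The latter gives $Q\subseteq Q_t$. Thus $g_t(Q_t)=\dim V_t$, and integration proves the second claim. $\square$

**Lemma 4.** *If the entries are independent and uniform in $F$, then $\Phi(u^*)=\Lambda^*$ with probability at least $1-h(h+1)/|F|$.*

PROOF. In the generic matrix over $F$, choose a column basis greedily by decreasing key, and fix a nonzero maximal minor of this basis. For each row $i$, put $t=u_i^*$, and fix a nonzero minor of order $\dim V_t+1$ in the matrix formed by $\mathbf 1_i$ and the columns with key greater than $t$.

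The product of these $h+1$ minors has degree at most $h(h+1)$. By the Schwartz–Zippel lemma [22], it remains nonzero after substitution with the stated probability. Suppose it does.

Substitution never raises a rank, so the first minor shows that every $\dim V_t$ keeps its generic value. If $\mathbf 1_i\in V_t$ generically, then appending $\mathbf 1_i$ cannot raise the rank after substitution either, so the membership persists. The minor for row $i$ shows that non-membership persists at the generic value of $u_i^*$. So $u^*$ and $\Lambda^*$ keep their generic values, and Lemma 3 applies. $\square$

**Lemma 5.** *For every choice of entries, a round of Procedure 1 computes $\Lambda=\Lambda^*$ and $u=u^*$.*

PROOF. Fix $t$.

*Restrict.* Let the input represent $Y$. Only earlier columns are subtracted from later ones, so the span of every prefix is preserved. The pivot columns are independent on the rows outside $D$, and the other columns vanish there after subtraction. Hence the output represents $Y\cap F^D$, and exactly $\dim Y-\dim(Y\cap F^D)$ retired keys exceed $t$.

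*Merging.* For adjacent nodes $b$ and $a$, let $V^{b\to a}$ be the span of the columns with key greater than $t$ on $b$'s side of the edge. Let $Z_a$ be the space represented by $C_a$. For a set $A$ of neighbors of $a$, put

$$U=Z_a+\sum_{b\in A}V^{b\to a},\qquad Y=Z_a+\sum_{b\in A}\big(V^{b\to a}\cap F^{I_a}\big).$$

The nodes whose sets $I$ contain a given row form a subtree. Therefore a row outside $I_a$ is used on at most one side of $a$, and a row of $I_a$ used on $b$'s side belongs to $I_b$.

Project $U$ onto the rows outside $I_a$. The image is the direct sum of the images of the spaces $V^{b\to a}$. It follows that

$$U\cap F^{I_a}=Y,\qquad \dim U-\dim Y=\sum_{b\in A}\big[\dim V^{b\to a}-\dim(V^{b\to a}\cap F^{I_a})\big]. \tag{2}$$

By the first identity and induction in the order of computation, $\mathrm{msg}[b\to a]$ represents $V^{b\to a}\cap F^{I_a}$. The list passed to Read at $a$ then represents $V_t\cap F^{I_a}$.

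By the second identity and induction up the tree, the number of keys above $t$ retired during the upward pass in the subtree of a child $b$ of $a$ is $\dim V^{b\to a}-\dim(V^{b\to a}\cap F^{I_a})$. At the root $D=\emptyset$, so the total number is $\dim V_t$. Integration gives $\Lambda=\Lambda^*$.

*Read.* The pivot columns form a basis of $F^{I_a}$, and those with key greater than $t$ form a basis of $V_t\cap F^{I_a}$. Thus $\mathbf 1_i\in V_t$ exactly when every pivot in its expression has key greater than $t$. Hence $u_i=u_i^*$. $\square$

**Theorem 3.** *In every round, $\Lambda-\kappa\le\mathrm{OPT}\le\mathrm{cost}(x)$. Equality holds throughout with probability at least $1/2$.*

PROOF. Lemmas 2, 3 and 5 give

$$\Lambda\le\mathrm{OPT}+\kappa\le\mathrm{cost}(x)+\kappa\le\Phi(u^*).$$

By Lemma 4 and the choice of $F$, the two ends agree with probability at least $1/2$. $\square$

**Corollary 1.** *Every placement returned by Procedure 1 is optimum.*

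PROOF. By Theorem 3, the loop ends only with an optimum placement of the core. Lemma 1 extends it to the peeled cells. $\square$

## Appendix B: Finding the Decomposition

We use a result of Bernstein, Probst Gutenberg and Saranurak [2, Section I.1.3]. For a graph of size $s$ and treewidth $\tau$, a tree decomposition of width $O(\tau\log^3s)$ can be computed with high probability in $s^{1+o(1)}$ time. To reach linear time we use the familiar device of running it only on contracted graphs.

We also use the standard fact that every tree decomposition has a bag whose removal leaves two mutually nonadjacent sides, each with at most $2/3$ of the vertices. Such a bag can be found in linear time.

**Lemma 6.** *Fix $c,\Delta\ge1$, $\theta>2$ and $0<p<1/\theta$. Let $H$ have $N$ vertices and degree at most $\Delta$, and let every $m$-vertex subgraph have treewidth at most $cm^p$. A decomposition of $H$ with $W=O(N)$ can be found in $O(N)$ expected time.*

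PROOF. Components can be treated separately and joined through empty bags, so assume $H$ is connected.

*Step 1: a Hamiltonian path.* Walk around a spanning tree, making one copy of a vertex for each visit. Join consecutive visits, copies of the same vertex, and the first copies of adjacent vertices. Extend the walk by a new path until the number of vertices is a power of two.

Each original vertex has at most $\Delta+1$ copies, so the hypotheses persist with larger constants. Identifying copies and dropping the extension turns a decomposition of the new graph into one of $H$, without enlarging any bag. We may therefore assume that the vertices are $1,\dots,N$, that $N$ is a power of two, and that $i$ is adjacent to $i+1$.

*Step 2: contraction.* Let $H_j$ be the simple graph obtained by contracting each aligned interval of length $2^j$. An $r$-vertex subgraph of $H_j$ is a minor of a subgraph of $H$ with $2^jr$ vertices. Its treewidth is thus at most $Kr^p$, where $K=c2^{jp}$.

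To count the edges of $H_j$, put $r_0=(24K)^{1/(1-p)}$. A subgraph with $r\ge r_0$ vertices has a balanced separator of size at most $2Kr^p\le r/12$. Replace the subgraph by its two sides, each together with the separator, and recurse. The two new subgraphs cover all its edges and have at most $3r/4$ vertices each. Together they have at most $r(1+2Kr^{p-1})$ vertices.

Along any branch, the terms $2Kr^{p-1}$ increase geometrically and are at most $1/12$. The product of the growth factors is therefore $O(1)$. We end with subgraphs that have fewer than $r_0$ vertices each and $O(N/2^j)$ vertices in total. Hence $H_j$ has size

$$O(r_0N/2^j)=O(N2^{-\eta j}),\qquad \eta=\frac{1-2p}{1-p}>0 .$$

Building each $H_{j+1}$ from $H_j$ by bucket sorting takes $O(N)$ time in all.

*Step 3: separators.* Choose $\gamma>0$ such that $q=p+2\gamma<1/\theta$. We divide the vertex set recursively. A piece $X_a$ with $m_a=m$ vertices is stored as a list of aligned intervals of length $2^j$, where $j=\lfloor\gamma\log_2m\rfloor$. This is possible because $j$ never increases along the recursion.

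If $m$ is below a suitable constant, put $S_a=X_a$ and stop. Otherwise apply [2] to the subgraph of $H_j$ induced by the piece, whose treewidth is at most $cm^p$. Expanding a balanced bag gives a separator $S_a$ of size $O(m^{p+\gamma}\log^3m)=O(m^q)$. We check its size and balance, and repeat the call if it fails or overruns its time bound. The nonempty sides become the children of $a$.

A vertex belongs to $O(1)$ pieces with any given $j$, and for these pieces $m^{o(1)}=2^{o(j)}$. The expected time is therefore $\sum_jO(N2^{-\eta j+o(j)})=O(N)$.

*Step 4: bags.* Let $B_a$ consist of $S_a$ and the neighbors of $X_a$ outside $X_a$. Those neighbors lie in the separators of proper ancestors of $a$.

A vertex of $S_b$ occurs at $b$ and at the descendants whose pieces contain one of its neighbors. These nodes form a subtree. The ends of an edge lie in the separators of two nodes on one root path, and the deeper node's bag contains both ends. So we have a decomposition. Its bags can be computed bottom-up in $O(N+\sum_a|B_a|)$ time.

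Let $a=b_0,b_1,\dots$ be the path from $a$ to the root. Hölder's inequality gives

$$|B_a|^\theta\le\Big(\sum_{i\ge0}(i+1)^{-2}\Big)^{\theta-1}\sum_{i\ge0}(i+1)^{2\theta-2}\,|B_a\cap S_{b_i}|^\theta .$$

For fixed $b$ and $i$, the pieces $i$ levels below $b$ are disjoint. Over these nodes $a$, the numbers $|B_a\cap S_b|$ sum to at most $\Delta|S_b|$, so their $\theta$-th powers sum to at most $(\Delta|S_b|)^\theta$. There are $O(\log 2m_b)$ levels below $b$. Consequently

$$W=O\Big(\sum_b m_b^{q\theta}\log^{2\theta-1}(2m_b)\Big),$$

and this is $O(N)$ by (1), since $q\theta<1$. $\square$
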